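# Robust Testing for Mixed Linear Regression with Fewer Examples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning a mixture of linear regressions in $d$ dimensions takes $\Omega(d)$ examples. Whether that effort pays off depends only on the shape of the prior: its weights, its noise levels, and the inner products of its regression vectors. We ask how much adversarial corruption a much smaller sample can tolerate and still reveal this shape.

Suppose there are $n$ tasks with $t$ examples each, and $\lambda=nt^2/d$ is small. Let $v\ge2$ be the number of vertices in the smallest tree on which two fixed shapes have different densities. We prove that the shapes can be distinguished with an $\alpha$ fraction of corrupted tasks if and only if $\lambda^{v-1}\gtrsim 1/n+\alpha^2$. There are no logarithmic factors, and the constants are uniform in $t$. A polynomial-time algorithm, which passes messages along the tree and filters tasks by their influence, comes within a factor $\sqrt{\log(1/\alpha)}$ of this breakdown point. The test that removes this factor is analyzed using our lower bound.

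## 1 Introduction

A meta-learner pools many small datasets, and some of their sources may be unreliable. Kong, Somani, Kakade and Oh [1] study a basic model of this situation. Each of $n$ tasks supplies $t$ examples from one of $k$ linear regressions in $\mathbb R^d$, and an adversary replaces an $\alpha$ fraction of the tasks. Their algorithm starts by estimating the span of the regression vectors. As they note, this requires $nt=\Omega(d)$.

Before collecting that much data, one would like to know how many types of task there are, how far apart they lie, and how noisy they are. These quantities enter the guarantees of [1] and determine the best possible few-shot prediction error. They are also invariant under rotations of $\mathbb R^d$, so the $\Omega(d)$ bound need not apply to them. We call the prior up to rotation its *shape*. What can a partly corrupted sample with $nt\ll d$ tell us about the shape?

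For a single regression without corruption, $\Theta(\sqrt d)$ examples determine the noise level [7, 8]. The simplest question about a mixture already has a different answer. Write $\kappa=d/t^2$, and take $\kappa$ large and $\alpha$ small.

**Corollary 1.1 (of Theorem 1, informal).** *Suppose all labels have variance one. Distinguishing a single regression vector $w$ from an equal mixture of $w/2$ and $3w/2$, where $\|w\|=1/2$ and the direction is unknown, takes $\Theta(\kappa^{2/3}+\alpha\kappa)$ tasks.*

In general the answer depends on one integer $v$, the *order* of the pair of shapes, defined in §1.1. The example above has order three.

**Corollary 1.2 (of Theorem 1, informal).** *Distinguishing two shapes of finite order $v\ge2$ takes*
$$\Theta\big(\kappa^{1-1/v}+\kappa\,\alpha^{2/(v-1)}\big)$$
*tasks. For $\kappa^{1-1/v}\ll n\ll\kappa$, the largest tolerable fraction of corrupted tasks is $\Theta\big((nt^2/d)^{(v-1)/2}\big)$.*

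The dependence on $\alpha$ is our main contribution. It shows that the finer features of a prior are the more fragile ones: each additional unit of order costs a factor $\sqrt{nt^2/d}$ in the breakdown point. The same algorithm estimates the entire shape of almost every prior with standardized labels from $o(d)$ examples (Corollary 2.4).

### 1.1 Problem formulation and notations

The meta-parameter is $\theta=(W,\mathbf s,\mathbf p)$, where $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ and all $s_i,p_i>0$. A task draws a component $i\sim\mathbf p$ and then $t$ independent examples
$$x\sim\mathcal N(0,I_d),\qquad y=w_i^\top x+\mathcal N(0,s_i^2).$$
The shape of $\theta$ is $\vartheta=(G,\mathbf s,\mathbf p)$ with $G=W^\top W$. The *color* of component $i$ is the standard deviation $\rho_i=(G_{ii}+s_i^2)^{1/2}$ of its labels.

A *colored tree* $T$ carries a number $\rho(u)$ at each vertex $u$. Its density is
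$$\tau_T(\vartheta)=\sum_{i:V(T)\to[k]}\ \prod_{u}p_{i(u)}\mathbf 1\{\rho_{i(u)}=\rho(u)\}\prod_{uu'\in E(T)}G_{i(u)i(u')}.$$
The *order* of $\vartheta^0,\vartheta^1$ is the least number of vertices in a colored tree with $\tau_T(\vartheta^0)\ne\tau_T(\vartheta^1)$. The order is at least two exactly when the shapes have the same distribution of colors.

**Notations.** We write $\lambda=nt^2/d$ and $\Lambda=n\lambda^{v-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|z\|_n=\|z\|/\sqrt n$. Products $\circ$ and functions of vectors act entrywise. Constants $c,C>0$ may depend on the shapes, the tree and the failure probability. They never depend on $n,t,d,\alpha$ or the parameter $\epsilon$ used below.

### 1.2 Algorithm and intuitions

The algorithm estimates $\tau_T$ for a tree $T$ with $v\ge2$ vertices and root $o$. In describing it we use $v$ groups of $n$ tasks each, which affects only the constants.

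**Algorithm 1 (robust tree estimation).**

1. *Compression.* Assign a group $I_u$ to each vertex $u$. Turn each task $j$ into vectors $(Z_j^{(a)})_{a\in V(T)}$ and a weight $f_j\in[-1,1]$, as in §3.1. Let $f_u=(f_j)_{j\in I_u}$.
2. *Correlation.* For each vertex $a$ with parent $u$, form
$$A_a=\big(\langle Z_j^{(a)},Z_l^{(a)}\rangle/\sqrt{nd}\big)_{j\in I_u,\ l\in I_a}.$$
3. *Filtering.* Delete suspicious tasks using Algorithm 2.
4. *Message passing.* Starting from the leaves, compute
$$m_u=f_u\circ\prod_{a\text{ child of }u}\sin(A_am_a),\qquad \Phi=\frac1n\sum_{j\in I_o}m_{o,j}.$$
Output $\hat\tau=\Phi/(K\lambda^{(v-1)/2})$, with $K$ defined in §3.2.

**Message passing.** Each $A_a$ consists of noise of norm $O(1)$ and a signal of norm $O(\sqrt\lambda)$. The part of $\Phi$ that survives averaging uses the signal once on every edge, so it is proportional to $\lambda^{(v-1)/2}\tau_T$.

**Filtering.** Controlling the spectral norms limits the adversary's effect to $O(\sqrt\alpha)$, which gives the wrong exponent. This large effect comes entirely from the first-order term in an expansion of $\Phi$. We compute that term by backpropagation and filter on it.

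**Lower bound.** By concentration of measure, a test that tolerates $\alpha n$ replacements errs with probability $O(e^{-\alpha^2n/2})$ on clean data. We show that every test errs with probability at least $e^{-O(1+\Lambda)}$. To do so, we compare a task with an observation of about $t$ random coordinates. Such observations overlap in a sparse random graph, and components that are trees on fewer than $v$ observations carry no information.

## 2 Main results

**Assumption 1.** There are $n$ independent tasks with $t$ examples each.

**Assumption 2.** As in [1], an adversary sees all the data and replaces at most an $\alpha$ fraction of the tasks arbitrarily. The bound $\alpha$ is known.

A possibly randomized test *succeeds* if it outputs $h$ with probability at least $2/3$, for each $h\in\{0,1\}$, each $\theta$ of shape $\vartheta^h$, and each adversary.

### 2.1 Testing and estimation

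**Theorem 1.** *Let $\vartheta^0,\vartheta^1$ have order $v$ with $2\le v<\infty$. There are $c,C>0$ such that the following hold under Assumptions 1 and 2 whenever $\lambda\le c$.*

*(a) If $\lambda^{v-1}\ge C(1/n+\alpha^2)$, some test succeeds.*

*(b) If $\lambda^{v-1}\ge C(1/n+\alpha^2\log(e/\alpha))$, thresholding the output of Algorithm 1 succeeds, in polynomial time.*

*(c) If $\lambda^{v-1}\le c(1/n+\alpha^2)$, no test succeeds. This part requires only that the order be at least $v$.*

The proof is in Appendix A.

**Remark 2.1 (Dependence on $\alpha$).** At the smallest sample size that works on clean data, $\Theta(\sqrt n)$ tasks can be replaced at a constant-factor cost. For fixed $\alpha>0$, every such pair of shapes needs $\Omega(\kappa)$ tasks.

**Remark 2.2 (Dependence on $t$).** The total number of examples needed is of order $d^{1-1/v}t^{2/v-1}+d\alpha^{2/(v-1)}/t$. Larger batches always reduce the cost of corruption. They reduce the first term only when $v\ge3$.

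**Remark 2.3 (Dependence on the shapes).** Every finite order $v\ge2$ occurs. If all colors are one and $w_i=a_iw$ with $a_i>0$, then
$$\tau_T=\|w\|^{2|E(T)|}\prod_u\mathbb E_{i\sim\mathbf p}[a_i^{\deg u}].$$
Two laws of $a_i$ whose first differing moment is the $(v-1)$-th therefore give order $v$. If no tree separates two shapes, part (c) shows that $\kappa^{1-o(1)}$ tasks are necessary.

**Corollary 2.4 (Estimation).** *Fix $k\ge2$ and suppose all colors are one. For Lebesgue-almost every $(G,\mathbf p)$, the following hold as $\lambda\to0$.*

*(a) If $1/n+\alpha^2\log(e/\alpha)=o(\lambda^{9\lfloor\log_2k\rfloor+8})$, then $(G,\mathbf s,\mathbf p)$ can be estimated consistently, up to relabeling.*

*(b) If $\lambda^{\lfloor\log_2k\rfloor}=o(1/n+\alpha^2)$, there is another fixed $k$-component shape that no test distinguishes from it.*

The proof is in Appendix E.

### 2.2 Filtering by influence

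Let $a$ be a child of $u$. Define
$$D_a=f_u\circ\cos(A_am_a)\circ\prod_{a'\ne a}\sin(A_{a'}m_{a'}),$$
where $a'$ ranges over the other children of $u$. The *sensitivities* $b_u=n\,\partial\Phi/\partial m_u$ satisfy
$$b_o=\mathbf 1,\qquad q_a=b_u\circ D_a,\qquad b_a=A_a^\top q_a.$$
For a level $L\ge1$, the *excess* at $u$ is $\mathrm{ex}_u=\|(|b_u|-L)_+\|_n$.

Deleting a task sets its weight, rows and columns to zero. In the next algorithm, $\epsilon$ is a constant multiple of $\alpha$, the numbers $K_0$ and $L=L(\epsilon)$ come from Lemma 3.2, and the constants $C_u$ are chosen in Appendix C. Filtering is skipped if $\alpha=0$.

**Algorithm 2 (filtering).** Repeat the first rule that applies, until neither does.

1. If some $\|A_a\|>2K_0$, take a unit top eigenvector $\psi$ of $\begin{pmatrix}0&A_a\\A_a^\top&0\end{pmatrix}$. Delete one task, choosing $j$ with probability $\psi_j^2$.
2. If some $u$ has $\mathrm{ex}_u>C_uL\sqrt\epsilon$, take such a $u$ closest to the root. Delete one task, choosing $j\in I_u$ with probability proportional to $(|b_{u,j}|-L)_+^2$.

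The order in rule 2 matters. Outliers near the root can inflate the sensitivities of clean tasks farther down.

**Proposition 2.5 (Robust estimation of a tree density).** *Suppose $k$ and the distribution of colors are known, and fix $\delta>0$. If $\lambda,\alpha\le c$ and $n\ge C$, then with probability at least $1-\delta$ Algorithm 1 satisfies*
$$|\hat\tau-\tau_T|\le C\sqrt\lambda+C\,\frac{n^{-1/2}+\alpha\sqrt{\log(e/\alpha)}}{\lambda^{(v-1)/2}}.$$

**Proposition 2.6 (Lower bound on the error probability).** *Suppose two shapes have order at least $v\ge2$, and $\lambda\le c$. Every test on $n$ uncorrupted tasks errs with probability at least $\exp(-C(1+\Lambda))$ at some meta-parameter of one of the two shapes.*

These are proved in Appendices C and D.

**Removing the logarithm.** The factor $\sqrt{\log(e/\alpha)}$ comes from the Gaussian tails of the clean sensitivities. Trimming at a constant level would remove it, but the obvious bound on the resulting bias is far larger than the signal. We never compute this bias. Instead we show that the change caused by trimming is very well concentrated. If its median differed noticeably between the two shapes, it would give a test that violates Proposition 2.6. The two biases must therefore nearly agree.

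**Comparison with robust mean testing.** At fixed signal strength, testing a Gaussian mean against an adaptive adversary takes $\tilde\Theta(\sqrt d+\alpha^2d)$ samples [9], and this is achievable in polynomial time [10]. The case $v=2$, $t=1$ of Theorem 1 is the regression analogue, without logarithmic factors. Those papers also treat vanishing signal strength, which we do not. Their statistic is quadratic and corresponds to a single edge, so it does not separate shapes of order three or more.

## 3 Details of the algorithm and the analyses

The lemmas below are proved in Appendix B. Their constants depend on the shape only through $k$ and the set of colors.

### 3.1 Compression

For a task with covariates $X\in\mathbb R^{t\times d}$ and labels $\mathbf y\in\mathbb R^t$, let $Z=X^\top\mathbf y/\|\mathbf y\|$, with $Z=0$ if $\mathbf y=0$. Append $v-1$ independent standard Gaussian vectors. Mix these $v$ vectors by an orthogonal matrix whose first column is $v^{-1/2}\mathbf 1$, and call the results the *copies* $Z^{(a)}$. For $j\in I_u$, set
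$$f_j=\sin\big(\phi_u(\|\mathbf y_j\|)+\xi_j\big),\qquad \xi_j\sim\mathcal N(0,1).$$

**Lemma 3.1 (Calibration).** *There is $c_0>0$ such that, for every $t$, one can choose $\phi_u:\mathbb R_+\to[-\pi/2,\pi/2]$ with the following property. For $j\in I_u$ and any $r=\deg u$ distinct copies,*
$$\mathbb E\big[f_j\,Z_j^{(a_1)}\otimes\cdots\otimes Z_j^{(a_r)}\big]=c_0\,t^{r/2}\sum_ip_i\mathbf 1\{\rho_i=\rho(u)\}\,w_i^{\otimes r}.$$

### 3.2 Message passing on clean data

Starting from the leaves, with $j\in I_u$, define
$$\bar\sigma_u^2=\mathbb E[f_j^2]\prod_{a\text{ child of }u}\frac{1-e^{-2\bar\sigma_a^2}}2,\qquad K=c_0^v\prod_{a\ne o}e^{-\bar\sigma_a^2/2}.$$
These numbers depend on the shape only through its distribution of colors. They are bounded below, since $\mathbb Ef_j^2\ge(1-e^{-2})/2$.

**Lemma 3.2 (Clean data).** *Fix $\delta>0$ and $\epsilon\in(0,1/2)$, and let $L(\epsilon)=C\sqrt{\log(1/\epsilon)}$. If $\lambda\le c$ and $n\ge C$, then with probability at least $1-\delta$ the uncorrupted, unfiltered data satisfy:*

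*(i) $\|A_a\|\le K_0$ for all $a$, where $K_0$ is a constant;*

*(ii) $|\Phi-K\lambda^{(v-1)/2}\tau_T|\le C(\lambda^{v/2}+n^{-1/2})$;*

*(iii) $\mathrm{ex}_u\le\sqrt\epsilon$ for all $u$, at level $L(\epsilon)$.*

### 3.3 Stability

An *input* is a pair $P=(A,f)$ with all $|f_j|\le1$. We use the norm $\|P\|=\max_a\|A_a\|+\max_u\|f_u\|_n$. For a set $R$ of tasks, $P^R$ denotes $P$ with the weights in $R$ set to zero.

The rows and columns of tasks in $R$ affect neither $\Phi(P^R)$ nor the sensitivities of the other tasks in $P^R$. This is because $m_u$ and $q_a$ vanish on $R$.

**Lemma 3.3 (Perturbation).** *Let $P,P'$ be inputs whose matrices have norm at most $2K_0$, with $\|P-P'\|\le\eta$. Let $\mathrm{ex}_u$ be the excesses of $P$ at a level $L\ge1$, and put $\zeta=L\eta+\sum_u\mathrm{ex}_u$.*

*(a) $\|b_u-b'_u\|_n\le C(L\eta+\sum_{u'}\mathrm{ex}_{u'})$, where $u'$ ranges over the strict ancestors of $u$.*

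*(b) The derivatives satisfy $|d\Phi_P(\dot P)-d\Phi_{P'}(\dot P)|\le C\zeta\|\dot P\|$.*

*(c) If $|R|\le\eta^2n$, then $|\Phi(P)-\Phi(P^R)|\le C\eta\zeta$.*

**Lemma 3.4 (Concentration).** *Let $P$ be the input computed from uncorrupted data, and suppose $\lambda\le c$. For every $1$-Lipschitz function $F$ of inputs and $\Lambda\le r\le n$,*
$$\mathbb P\big(|F(P)-\operatorname{med}F(P)|>C\sqrt{r/n}\big)\le Ce^{-r}.$$

**Time complexity.** Forming the input takes $O(ndt+n^2d)$ arithmetic operations. There are at most $vn$ deletions, each requiring $O(1)$ eigenvector computations on $2n\times2n$ matrices.

## 4 Related work

**Mixed linear regression.** The model is from [1, 2], and the adversary is from [1]. Later work treats heterogeneous batches [3], list decoding with batches [4], and polynomial-time learning without batches [5, 6]. All of these learn the vectors or the joint law, and so use $\Omega(d)$ examples.

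**Sublinear estimation and testing.** Dicker [7] and Kong and Valiant [8] estimate the noise level of a single regression. For an unknown covariance, [8] uses path-shaped statistics and obtains exponents approaching one. Robust mean testing was studied in [11, 9, 10]. These are the closest earlier results to ours.

**Tree statistics.** Tree densities are the invariants of color refinement [16], and tree polynomials underlie approximate message passing [13]. Testing between two planted models is studied for low-degree polynomials in [14, 15]. Our lower bound holds for all tests.

**Techniques.** Several ingredients are borrowed.

- Rule 1 of Algorithm 2 is the spectral cleaning used by Ivkov and Schramm [12]. Rule 2 extends the control of row sums in [10] and is in the spirit of the tail filter in [1].
- The Gaussian conditioning in Lemma 3.2 follows Bolthausen [22].
- Comparison with an erasure channel is the information-percolation method [17, 18].
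- Concentration of measure was used to construct poisoning attacks in [19].
- Replacing a statistic by a Lipschitz version is common in differential privacy [23].

## 5 Conclusion

We determined, up to constants, how much corruption a sublinear sample can tolerate when distinguishing two shapes of finite order $v\ge2$. The breakdown point is $(nt^2/d)^{(v-1)/2}$.

**Closing the computational gap.** The test in Theorem 1(a) is not efficient. We do not know whether polynomial-time tests must lose the factor $\sqrt{\log(1/\alpha)}$.

**Weakening the assumptions.** Our constants depend on the shapes, so $k$ is fixed, and the proofs use Gaussian covariates. Oblivious adversaries are strictly weaker for mean testing [10]. Their effect at higher orders remains open.

# Appendix

We use three known facts.

**Fact 1 (Hypercontractivity [21]).** A polynomial $q$ of degree $J$ in independent Gaussians or uniform signs satisfies $\|q\|_r\le(r-1)^{J/2}\|q\|_2$ for $r\ge2$. For $g:\{\pm1\}^d\to\mathbb R$ and $0\le\eta\le1$, we have $\sum_S\eta^{|S|}\hat g(S)^2\le\|g\|_{1+\eta}^2$.

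**Fact 2 ([20]).** The sum of a standard Gaussian vector and an independent vector of norm at most $B$ satisfies a log-Sobolev inequality whose constant depends only on $B$. Hence a $1$-Lipschitz function of independent vectors of this form is sub-Gaussian about its mean, with a constant depending only on $B$.

**Fact 3 (Bounded differences).** For a product measure on $n$ coordinates, with Hamming distance,
$$\mathbb P(\mathcal B)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal B)\ge r)\le e^{-r^2/2n}.$$

## A Proof of Theorem 1 and Corollaries 1.1 and 1.2

Let $T$ be a tree on $v$ vertices whose densities $\tau^0,\tau^1$ under the two shapes differ. The shapes share a distribution of colors, so $\phi_u$ and $K$ are the same for both. Part (b) then follows from Proposition 2.5.

The corollaries follow by solving the conditions of the theorem for $n$. In Corollary 1.1, the laws of $a_i$ from Remark 2.3 have equal means and different second moments, so $v=3$.

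### A.1 Part (c)

Suppose a test succeeds. A majority vote over $r$ independent uncorrupted samples errs with probability at most $e^{-r/18}$. Proposition 2.6, applied to $rn$ tasks, gives $r/18\le C(1+r^v\Lambda)$. Taking $r$ to be a large constant shows that $\Lambda\ge c'$.

Now round the test so that it outputs its more likely answer. Fix $\theta$, and let $\mathcal B$ be the set of datasets for which the rounded test is correct on every permitted corruption. Outside $\mathcal B$, the adversary can hold the original test's success probability to $1/2$. Hence $\mathbb P_\theta(\mathcal B)\ge1/3$.

The rounded test is correct on every dataset within distance $\alpha n$ of $\mathcal B$. By Fact 3, its error on uncorrupted data is at most $3e^{-\alpha^2n/2}$, for every $\theta$. Proposition 2.6 gives $\alpha^2n\le C(1+\Lambda)$. Together with $\Lambda\ge c'$, this yields $1+\alpha^2n\le C\Lambda$. ∎

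### A.2 Part (a)

Let $\epsilon$ be a small constant, chosen below, and let $L=L(\epsilon)$. Let $\mathcal G$ be the set of inputs satisfying (i) and (iii) of Lemma 3.2, with $\delta=0.01$. Lemma 3.3(c) gives
$$|\Phi(P^R)-\Phi(P)|\le C_1L\epsilon\qquad\text{for }P\in\mathcal G,\ |R|\le2\epsilon n.\tag{1}$$
With $M=4C_1L$, define
$$\Psi(P)=\min_{|R|\le\epsilon n}\ \max_{|R'|\le\epsilon n}\Big\{\Phi(P^{R\cup R'})+\frac Mn\big(|R|-|R'|\big)\Big\}.$$

**Step 1: each task has bounded influence on $\Psi$.** Let $P\in\mathcal G$. Comparing with the empty set and using (1) shows that an optimal $R$ has size at most $\epsilon n/2$. The same holds for an optimal reply $R'$ to any $R$.

Suppose $P,\tilde P\in\mathcal G$ agree outside a set $B$ of at most $\epsilon n/2$ tasks. Take $R$ optimal for $P$, and let $R'$ be an optimal reply to $R\cup B$ for $\tilde P$. The two inputs have the same value of $\Phi$ once the weights in $R\cup B\cup R'$ are zeroed. Also, $R'\cup B$ is an admissible reply to $R$ for $P$. This bounds $\Psi(\tilde P)$ from above, and by symmetry
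$$|\Psi(\tilde P)-\Psi(P)|\le2M|B|/n.\tag{2}$$

**Step 2: $F=\Psi-\Phi$ is $CL\sqrt\epsilon$-Lipschitz on $\mathcal G$.** By (1), $|F|\le C_1L\epsilon$ on $\mathcal G$. This handles pairs at distance at least $\sqrt\epsilon$.

For a closer pair $P,P'$, fix $|R|\le2\epsilon n$ and a point $Q$ on the segment between them. Both $Q$ and $Q^R$ lie within $3\sqrt\epsilon$ of $P$. By Lemma 3.3(b), the derivative of $Q\mapsto\Phi(Q^R)-\Phi(Q)$ in a unit direction $\dot P$ is
$$d\Phi_P(\dot P^R-\dot P)+O(L\sqrt\epsilon).$$
By formula (4) below, the first term has absolute value at most $\sum_u\|b_u\circ\mathbf 1_R\|_n\le CL\sqrt\epsilon$. Minima and maxima preserve this bound on increments.

Extend $F$ from $\mathcal G$ to all inputs with the same Lipschitz constant $\ell=CL\sqrt\epsilon$.

**Step 3: the medians of $F$ nearly agree.** The law of the uncorrupted input depends only on the shape. Let $\mu_h$ be a median of $F$ under $\vartheta^h$.

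We have $\Lambda\ge1$. Choose $r=C_2\Lambda$, with $C_2$ so large that the failure probability in Lemma 3.4 is below both $0.01$ and the bound of Proposition 2.6 for $vn$ tasks. Since $\lambda$ is small, $r\le n$. Except with that probability,
$$|F-\mu_h|\le C_3\ell\lambda^{(v-1)/2}.$$
It follows that $|\mu_0-\mu_1|\le2C_3\ell\lambda^{(v-1)/2}$. Otherwise, thresholding $F$ would contradict Proposition 2.6.

**Step 4: the test.** Let $\gamma=K\lambda^{(v-1)/2}|\tau^0-\tau^1|$. The constant $C_3$ does not depend on $\epsilon$, and $\ell\to0$ as $\epsilon\to0$. Fix $\epsilon$ so that $3C_3\ell\lambda^{(v-1)/2}\le\gamma/8$.

Under the hypothesis of (a), the error in Lemma 3.2(ii) is also at most $\gamma/8$. So under $\vartheta^h$, with probability at least $0.98$, the uncorrupted input lies in
$$\mathcal T_h=\big\{P\in\mathcal G:\ |\Psi(P)-\mu_0-K\lambda^{(v-1)/2}\tau^h|\le\gamma/4\big\}.$$
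Output $h$ if the observed input agrees with a member of $\mathcal T_h$ outside at most $v\alpha n$ tasks.

If both values of $h$ qualified, (2) would give $\gamma/2\le4Mv\alpha$. This is false when $\alpha$ is a sufficiently small multiple of $\lambda^{(v-1)/2}$. ∎

## B Proofs of the lemmas in Section 3

### B.1 Proof of Lemma 3.1

Condition on the component $(w,\rho)$ and on $\mathbf y$. Then $Z\sim\mathcal N(\|\mathbf y\|w/\rho^2,\ I-ww^\top/\rho^2)$. The copies are jointly Gaussian with means $\|\mathbf y\|w/(\sqrt v\rho^2)$, and distinct copies have cross-covariance $-ww^\top/(v\rho^2)$. By Wick's formula, the expected tensor product of $r$ distinct copies is
$$(v\rho^2)^{-r/2}\,\mathrm{He}_r(\|\mathbf y\|/\rho)\,w^{\otimes r},$$
where $\mathrm{He}_r$ is the monic Hermite polynomial.

We therefore seek $g$, bounded uniformly in $t$, such that for every color $\rho$,
$$\mathbb E_\rho\big[g(\|\mathbf y\|)\,\mathrm{He}_r(\|\mathbf y\|/\rho)\big]=(vt\rho^2)^{r/2}\,\mathbf 1\{\rho=\rho(u)\}.$$
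For each fixed $t$ a bounded solution exists. Indeed, the functions $\mathrm{He}_r(z/\rho)z^{t-1}e^{-z^2/2\rho^2}$ have different tails and are linearly independent.

For large $t$, take a linear combination of the indicators that $\|\mathbf y\|/\sqrt t$ is closest to a given color. The matrix of the resulting system, divided by $t^{r/2}$, tends to the identity. This gives a uniform bound.

Finally, $\mathbb E\sin(\phi+\xi)=e^{-1/2}\sin\phi$. Take $\phi_u=\arcsin(e^{1/2}c_0g)$ with $c_0$ small. ∎

### B.2 Proof of Lemma 3.2

Let $V$ be a $k$-dimensional subspace containing all $w_i$. Write $Z_j^{(a)}=\sqrt t\,z_j^{(a)}+g_j^{(a)}$ with $z_j^{(a)}\in V$ and $g_j^{(a)}\perp V$. The norms $\|z_j^{(a)}\|$ are sub-Gaussian uniformly in $t$. The $g_j^{(a)}$ are independent standard Gaussians on $V^\perp$, independent of all the $z$'s, labels and weights.

For a vertex $a$ with parent $u$, stack the copies indexed by $a$ as rows of matrices. Then
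$$A_a=\frac{\sqrt\lambda}{n}\,\mathsf Z_u\mathsf Z_a^\top+\frac1{\sqrt{nd}}\,\mathsf N_u\mathsf N_a^\top.\tag{3}$$
Here $\mathsf Z$ holds the $z$'s and $\mathsf N$ holds the $g$'s.

Call a group *regular* if each of its matrices $\mathsf Z$ has Frobenius norm at most $C\sqrt n$, and each $\mathsf N$ has singular values in $[\sqrt d/2,2\sqrt d]$. Since $n\le\lambda d$, regularity fails with probability at most $Ce^{-n}$.

**(i)** The first term of (3) has norm $O(\sqrt\lambda)$. Restricted to the row space of $\mathsf N_a$, the matrix $\mathsf N_u$ is an $n\times n$ Gaussian matrix. So the second term has norm $O(1)$ with high probability.

**(ii)** Let $\nu_a=n^{-1}\sum_{l\in I_a}m_{a,l}z_l^{(a)}$ and $\sigma_a=\|\mathsf N_a^\top m_a\|/\sqrt{nd}$. Conditionally on the groups below $u$,
$$(A_am_a)_j=\sqrt\lambda\,\langle z_j^{(a)},\nu_a\rangle+\sigma_a\xi_{j,a},$$
with independent standard Gaussians $\xi_{j,a}$. The tasks of $I_u$ remain independent under this conditioning.

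The vector $m_a$ does not involve $\mathsf N_a$, so $\sigma_a^2=\|m_a\|_n^2\,\chi^2_{d-k}/d$. Chebyshev's inequality and induction from the leaves show that $\|m_a\|_n^2$ and $\sigma_a^2$ both equal $\bar\sigma_a^2+O(\sqrt\lambda+n^{-1/2})$.

Define
$$\bar\nu_u=\sum_ip_i\mathbf 1\{\rho_i=\rho(u)\}\,w_i\prod_{a\text{ child of }u}\langle w_i,\bar\nu_a\rangle.$$
Let $\ell_u$ be the number of strict descendants of $u$. Let $K_u=c_0^{\ell_u+1}\prod e^{-\bar\sigma_a^2/2}$, with the product over those descendants. We claim that
$$\nu_u=K_u\lambda^{\ell_u/2}\bar\nu_u+O(\lambda^{(\ell_u+1)/2}+n^{-1/2}).$$

By Chebyshev's inequality, $\nu_u$ is within $O(n^{-1/2})$ of its conditional mean. That mean is
$$e^{-\sum_a\sigma_a^2/2}\ \mathbb E\Big[f_jz_j^{(u)}\prod_a\sin\big(\sqrt\lambda\langle z_j^{(a)},\nu_a\rangle\big)\Big],$$
where $a$ ranges over the children of $u$. Replacing each sine by its argument costs $O(\lambda\prod_a\sqrt\lambda\|\nu_a\|)$. Lemma 3.1 and the induction hypothesis now give the claim.

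At the root, the same computation without the factor $z_j^{(u)}$ gives (ii). We have used Chebyshev's inequality $O(v)$ times, so large constants make the total failure probability at most $\delta/3$.

**(iii)** There is no excess at the root. On event (i), $\|q_a\|_n\le C$. By (3),
$$b_a=\frac{\sqrt\lambda}n\,\mathsf Z_a\mathsf Z_u^\top q_a+\mathsf N_a\omega,\qquad \omega=\frac{\mathsf N_u^\top q_a}{\sqrt{nd}},\qquad\|\omega\|\le C.$$
Entry $l$ of the first term has absolute value at most $C\|z_l^{(a)}\|$.

Let $\Pi$ project onto $m_a$. The vector $\Pi\mathsf N_a\omega$ is a multiple of $m_a$ with norm $O(\sqrt n)$. Its entries are $O(1)$, because $\|m_a\|_\infty\le1$ and $\|m_a\|_n\ge c$.

The vector $\omega$ depends on $\mathsf N_a$ only through $\Pi\mathsf N_a$. Condition on $\Pi\mathsf N_a$ and on all the randomness outside $\mathsf N_a$. The entries of $(I-\Pi)\mathsf N_a\omega$ are then centered Gaussians of variance at most $\|\omega\|^2$.

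Thus, on the preceding events, $|b_{a,l}|\le Y_l$ for variables $Y_l$ of sub-Gaussian norm $O(1)$. We have $\mathbb E(Y_l-L)_+^2\le Ce^{-cL^2}$, and Markov's inequality gives (iii). ∎

### B.3 Proof of Lemma 3.3

Let $S_u=\prod_a\sin(A_am_a)$ and
$$\Delta_u=|f_u-f'_u|+\sum_a|A_am_a-A'_am'_a|,$$
where $a$ ranges over the children of $u$. Each of $m_u,S_u,D_a$ changes entrywise by at most $\min(2,\Delta_u)$. Induction from the leaves gives $\|\Delta_u\|_n\le C\eta$.

Splitting $|b_u|$ at level $L$ gives
$$\|b_u\circ\min(2,\Delta_u)\|_n\le CL\eta+2\,\mathrm{ex}_u.$$
Hence $q_a$ and $b_u\circ S_u$ each change by at most $\|b_u-b'_u\|_n+CL\eta+2\,\mathrm{ex}_u$ in $\|\cdot\|_n$. Also $\|b_a-b'_a\|_n\le2K_0\|q_a-q'_a\|_n+C\eta$. Induction from the root proves (a).

Part (b) follows from these bounds and the formula
$$d\Phi_P(\dot A,\dot f)=\frac1n\sum_u\langle b_u\circ S_u,\dot f_u\rangle+\frac1n\sum_{a\ne o}q_a^\top\dot A_am_a.\tag{4}$$

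For (c), take $P'=P^R$, and replace $|f_u-f'_u|$ by $\mathbf 1_R$ in the definition of $\Delta_u$. We still have $\|\Delta_u\|_n\le C\eta$. Write
$$m'_u-m_u=\sum_aD_a\circ A_a(m'_a-m_a)+r_u.$$
Then $|r_u|\le C\min(\Delta_u,\Delta_u^2)$ entrywise. Outside $R$ this is Taylor's theorem, and on $R$ it holds because $\Delta_u\ge1$.

Taking the inner product with $b_u$ gives
$$\langle b_u,m'_u-m_u\rangle=\sum_a\langle b_a,m'_a-m_a\rangle+\langle b_u,r_u\rangle.$$
These identities telescope to $\Phi(P')-\Phi(P)=n^{-1}\sum_u\langle b_u,r_u\rangle$. Splitting $|b_u|$ at $L$ again bounds each term by $CL\eta^2+C\eta\,\mathrm{ex}_u$. ∎

### B.4 Proof of Lemma 3.4

First replace by zero every $z_j^{(a)}$ of norm greater than $\lambda^{-1/2}$. We have
$$\mathbb E\exp\big(c\|z\|^2\mathbf 1\{\|z\|>\lambda^{-1/2}\}\big)\le1+Ce^{-c/\lambda},\qquad ne^{-c/\lambda}\le C\Lambda\le Cr.$$
So the removed vectors have total squared norm $O(r)$, except with probability $Ce^{-r}$. For regular groups, (3) shows that the input moves by $O(\sqrt{r/n})$. It suffices to treat the truncated input.

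Split the vertices into the two sides of the bipartition of $T$. Condition on the groups of one side, and assume they are regular. Take a task $j$ on the other side and an edge $a$ joining its group to a group $u'$. The corresponding row or column of $A_a$ is
$$\frac1{\sqrt{nd}}\,\mathsf N_{u'}\big(g_j^{(a)}+Y_j^{(a)}\big),\qquad Y_j^{(a)}=t\,\mathsf N_{u'}^+\mathsf Z_{u'}z_j^{(a)},$$
where $\mathsf N^+$ is the pseudoinverse. After truncation, $\|Y_j^{(a)}\|\le C\sqrt\lambda\|z_j^{(a)}\|\le C$. Also $f_j=\sin(\xi_j+\phi_u)$ with $|\phi_u|\le\pi/2$.

The input is therefore a $C/\sqrt n$-Lipschitz function of independent vectors of the form in Fact 2. Resampling this side changes $F$ by $O(\sqrt{r/n})$, except with probability $Ce^{-r}$.

Resampling the two sides in turn compares $F$ with an independent copy. This gives the same bound about a median, with twice the failure probability. ∎

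## C Proof of Proposition 2.5

Let $\epsilon=11v\alpha/\delta$. Let $P^*$ be the input computed from the uncorrupted tasks with the same auxiliary randomness. Condition on Lemma 3.2 holding for $P^*$, with failure probability $\delta/2$.

We show that, while at most $\epsilon n$ tasks are corrupted or deleted, each deletion removes a corrupted task with probability at least $1/5$.

**Rule 1.** Split $\psi=\psi_g+\psi_b$ into its clean and corrupted coordinates, and let $\mu>2K_0$ be its eigenvalue. The clean principal submatrix has norm at most $K_0$. Hence
$$\mu\|\psi_g\|\le K_0\|\psi_g\|+\mu\|\psi_b\|,$$
which gives $\|\psi_b\|^2\ge1/5$.

**Rule 2.** Let $P$ be the current input, and let $R$ be the set of corrupted or deleted tasks. The inputs $P^R$ and $(P^*)^R$ have the same sensitivities outside $R$.

Apply Lemma 3.3(a) to the pairs $(P,P^R)$ and $(P^*,(P^*)^R)$. Every strict ancestor $u'$ of the selected vertex $u$ passes its check. Therefore
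$$\big\|(|b_u(P)|-L)_+\circ\mathbf 1_{R^c}\big\|_n\le C'L\sqrt\epsilon\,\Big(1+\sum_{u'}C_{u'}\Big),$$
where $C'$ does not depend on the thresholds. Define $C_u=2C'(1+\sum_{u'}C_{u'})$, starting from the root. The clean tasks then carry at most a quarter of the deletion probability.

**Termination.** Stop the process if the number of deletions exceeds $10v\alpha n/\delta$. Until then the preceding bounds apply. There are at most $v\alpha n$ corrupted tasks, so the expected number of deletions is at most $5v\alpha n$. By Markov's inequality, the limit is exceeded with probability at most $\delta/2$.

Otherwise the algorithm ends with $|R|\le\epsilon n$ and all checks passed. Since $\Phi(P^R)=\Phi((P^*)^R)$, two applications of Lemma 3.3(c) give $|\Phi(P)-\Phi(P^*)|\le CL\epsilon$. Lemma 3.2(ii) completes the proof. ∎

## D Proof of Proposition 2.6

We may assume that $n$ exceeds a large constant, since a test can ignore extra tasks.

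Write $\operatorname{aff}(P_0,P_1)=\int\sqrt{P_0P_1}=1-H^2(P_0,P_1)$. The two error probabilities of any test sum to at least $\operatorname{aff}^2/2$. For data $D$ followed by an observation $Y$,
$$\operatorname{aff}=\int\sqrt{P_0(D)P_1(D)}\,\big(1-H^2(P_0(Y\mid D),P_1(Y\mid D))\big).\tag{5}$$

### D.1 A prior and three kinds of observation

Let $k$ bound the number of components in both shapes. For each shape, write $G_{ij}=\langle\beta_i,\beta_j\rangle$ with $\beta_i\in\mathbb R^k$.

Let $\Gamma\in\mathbb R^{d\times k}$ have independent entries from a finitely supported law that matches the first $v$ Gaussian moments. Gauss quadrature provides such a law. Put $w_i=\Gamma\beta_i/\sqrt d$, so that $\|w_i\|_\infty\le B/\sqrt d$ for a constant $B\ge1$.

By Hoeffding's inequality, $\Delta_\Gamma=\|\Gamma^\top\Gamma/d-I\|$ satisfies $\mathbb P(\Delta_\Gamma>x)\le Ce^{-cdx^2}$. Our prior is the law of $\Gamma$ conditioned on $\Delta_\Gamma$ being below a small constant. We give component $i$ noise variance $\rho_i^2-\|w_i\|^2\ge c$, which preserves its color. The shapes are only approximate, and we correct this in §D.5.

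Each of the following observations draws $i\sim\mathbf p$ and reveals $\rho_i$.

- A *regression observation* also reveals $t$ examples.
- A *sign observation* also reveals $d$ independent signs with means $\sqrt t\,w_{il}$, for $l\in[d]$.
- A *sparse observation* selects each $l\in[d]$ independently with probability $\pi=4B^2t/d$. For each selected $l$, it reveals $l$ and an independent sign with mean $\sqrt d\,w_{il}/B$.

We will use $N=O(n)$ observations.

### D.2 Sparse and sign observations

Join each of $N$ sparse observations to its selected coordinates. Call this bipartite graph *good* if it is a forest in which each connected component has fewer than $v$ observations.

The expected number of cycles is at most $\sum_{j\ge2}(Nd\pi^2)^j=O(\lambda^2)$. A connected component with at least $v$ observations contains a tree with $v$ observations and $j\le v-1$ coordinates. The expected number of these trees is at most
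$$C\sum_{j<v}N^vd^j\pi^{v+j-1}=O(\Lambda).$$
The absence of any given subgraph is a decreasing event. By Harris's inequality, the graph is good with probability at least $e^{-C(1+\Lambda)}$.

Remove the conditioning on $\Gamma$ for the moment, and fix a good graph. Consider the expected product of a subset of the revealed signs and the indicator of a given list of colors. Each row of $\Gamma$ occurs fewer than $v$ times, so Wick's formula applies to it.

Each resulting term pairs up observations at every coordinate. These pairs form a forest on the observations, since a cycle or repeated pair would give a closed trail in the bipartite graph. Averaging over the mixture components turns the term into a fixed power of $B$ times a product of densities of trees with fewer than $v$ vertices.

The data therefore have the same law under both shapes, given a good graph. Restoring the conditioning reduces the affinity by at most $Ce^{-cd}$. Thus
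$$\operatorname{aff}\ge e^{-C(1+\Lambda)}-Ce^{-cd}.\tag{6}$$

The bound (6) also holds for $N$ sign observations. A sign with mean $\sqrt t\,w_{il}$ is a noisy copy of one with mean $\sqrt d\,w_{il}/B$, with correlation parameter $\gamma=B\sqrt{t/d}\le1/2$. Suppose that, given all other data, the latter sign has means $a_0,a_1$ under the two shapes. Its noisy copy has $H^2\le\gamma^2(a_0-a_1)^2/4$. Revealing the sign itself with probability $\pi=4\gamma^2$ has $H^2\ge\pi(a_0-a_1)^2/16$. By (5), making these replacements one at a time does not decrease the affinity.

### D.3 The posterior remains spread out

Let $D$ consist of at most $N$ regression or sign observations under one shape. Draw two matrices independently from the posterior of $\Gamma$. Let $w$ be any component's vector under the first matrix, and $w'$ any component's vector under the second. We claim that, except for a set of $D$ of probability $2e^{-n}$,
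$$\mathbb E\exp\big(t|\langle w,w'\rangle|/\sqrt\lambda\big)\le C.\tag{7}$$

Let $\varphi$ be the posterior density relative to the unconditioned law of $\Gamma$. For a small constant $\eta_0$, Jensen's inequality gives
$$\mathbb E_D\mathbb E_{\rm post}\,\varphi^{\eta_0}\le2\,\mathbb E_{\Gamma,\Gamma'}\int P_\Gamma^{1+\eta_0}P_{\Gamma'}^{-\eta_0}\le2e^{Cnt},$$
where $\Gamma,\Gamma'$ are independent draws from the prior.

For the last inequality, use joint convexity to condition on the components. Each sign contributes a factor $1+O(t/d)$. Each example contributes $O(1)$, because its two Gaussian laws have uniformly bounded, uniformly positive definite covariances that differ in at most three dimensions.

By Markov's inequality, $\mathbb E_{\rm post}\varphi^{\eta_0}\le e^{(C+1)nt}$ outside the exceptional set. For $\eta=B^2/\sqrt{nd}\le\eta_0$, it follows that
$$\|\varphi\|_{1+\eta}^{1+\eta}=\mathbb E_{\rm post}\,\varphi^\eta\le e^{C'\sqrt\lambda}\le2.$$

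Given $\Gamma$, draw $d$ independent signs with means $\sqrt d\,w_l/B$. They are uniform under the unconditioned law. Under the posterior, their density $g$ is a conditional expectation of $\varphi$, so $\|g\|_{1+\eta}\le2$. Define $g'$ in the same way from $w'$. Fact 1 and Cauchy–Schwarz give
$$\mathbb E\prod_l\big(1\pm\eta d\,w_lw'_l/B^2\big)=\sum_S(\pm\eta)^{|S|}\hat g(S)\hat g'(S)\le4.$$
Now use $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, together with $d\eta^2\le B^4$ and $\eta d/B^2=t/\sqrt\lambda$. This proves (7).

The constant in (7) does not depend on $N/n$, provided $\lambda$ is small enough in terms of that ratio.

### D.4 Comparing one regression observation with one sign observation

Fix $D$ satisfying (7) under both shapes. We show that the conditional Hellinger distances of one further observation satisfy
$$H^2_{\rm reg}\le C_1\big(H^2_{\rm sign}+\lambda^{v-1}+\lambda/n\big),\qquad H^2_{\rm sign}\le\tfrac12.\tag{8}$$

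The color has the same law under both shapes, so fix its value $\rho$. Let $\mathbb E_h$ average over the next regression vector, given $D$ and $\rho$, under shape $h$. With $J=2(v-1)$, put
$$U=\sum_{j=1}^Jt^j\,\|\mathbb E_0w^{\otimes j}-\mathbb E_1w^{\otimes j}\|_F^2.$$
For either kind of observation, let $Q$ be its law when $w=0$ and the color is $\rho$. Let $L_w$ be the likelihood ratio relative to $Q$, and let $L_h=\mathbb E_hL_w$. Norms of functions are taken under $Q$.

**Regression observations.** Let $L^{(j)}$ be the part of Hermite degree $j$ in the covariates. For one example, Mehler's formula gives
$$L_w^{(j)}=\frac{(\|w\|/\rho)^j}{j!}\,\mathrm{He}_j(y/\rho)\,\mathrm{He}_j(\langle x,w\rangle/\|w\|).$$
For $t$ examples, $L_w^{(j)}$ is therefore a polynomial of degree at most $2j$, and
$$\langle L_w^{(j)},L_{w'}^{(j)}\rangle=\binom{t+j-1}{j}z^j,\qquad z=\langle w,w'\rangle/\rho^2.$$
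These are the Taylor terms of $(1-z)^{-t}$. Since $|z|\le1-c$, the remainder after degree $j\le J$ is at most $C(t|z|)^{j+1}e^{Ct|z|}$ in absolute value. By (7),
$$\|L_h^{(>j)}\|_2^2\le C\lambda^{(j+1)/2}.$$
In particular, $\|L_0-L_1\|_2^2\le CU+C\lambda^{J/2}$.

Apply Markov's inequality with exponent $2J$ to the part of $L_0$ of degrees $1$ through $J$, using Fact 1. Apply Chebyshev's inequality to the higher degrees. This gives $Q(L_0<1/2)\le C\lambda^{J/2}$. Splitting according to whether $\max(L_0,L_1)\ge1/2$, we obtain
$$H_{\rm reg}^2\le\|L_0-L_1\|_2^2+Q(L_0<1/2)\le CU+C\lambda^{v-1}.$$

**Sign observations.** Here $L_w(\sigma)=\prod_l(1+\sqrt t\,w_l\sigma_l)$. By (7),
$$\|L_h\|_2^2\le\mathbb Ee^{t\langle w,w'\rangle}\le1+C\sqrt\lambda,$$
which gives $H^2_{\rm sign}\le1/2$.

Let $q$ be the part of $L_0-L_1$ of degree at most $J$. Cauchy–Schwarz and Fact 1 give
$$\|q\|_2^2=\mathbb E_Q[q(L_0-L_1)]\le\sqrt2\,H_{\rm sign}\,\big\|q(\sqrt{L_0}+\sqrt{L_1})\big\|_2\le CH_{\rm sign}\|q\|_2.$$
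The tensor entries with distinct indices contribute at most $J!\,\|q\|_2^2$ to $U$.

The entries of $\mathbb E_hw^{\otimes j}$ with a repeated index have total square at most
$$\binom j2\,\mathbb E\Big[\Big(\sum_lw_l^2w_l'^2\Big)|\langle w,w'\rangle|^{j-2}\Big]\le\frac{C}{d\,t^{j-2}}.$$
They contribute $O(t^2/d)=O(\lambda/n)$ to $U$. Thus $U\le CH_{\rm sign}^2+C\lambda/n$, which proves (8).

### D.5 Completing the proof

Take $C_1\ge1$ in (8), and start with $N=\lceil4C_1n\rceil$ sign observations. Replace them one at a time. Each replacement is a regression observation with probability $1/C_1$ and is empty otherwise.

A replacement has squared Hellinger distance $H_{\rm reg}^2/C_1$. The data on which (7) fails for either shape have $\sqrt{P_0P_1}$-mass at most $3e^{-n/2}$. By (5) and (8), each step satisfies
$$\operatorname{aff}_{\rm new}\ge\big(1-2\lambda^{v-1}-2\lambda/n\big)\operatorname{aff}_{\rm old}-3e^{-n/2}.$$
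Since $\lambda$ is small and $n$ is large, the additive errors here and in (6) are negligible. After $N$ steps the affinity is still at least $e^{-C(1+\Lambda)}$.

The final data contain at least $n$ regression observations, except with probability $e^{-n}$. Hence every test on $n$ tasks has average error at least $e^{-C'(1+\Lambda)}$ under one of our two priors.

It remains to restore the exact shapes. The vectors $\tilde w_i=\Gamma(\Gamma^\top\Gamma)^{-1/2}\beta_i$, with noise levels $s_i$, have exactly the required shape. They satisfy $\|w_i-\tilde w_i\|\le C\Delta_\Gamma$. For one example, the two covariances differ by a matrix of rank at most two and norm $O(\Delta_\Gamma)$. Therefore $\int P_w^2/P_{\tilde w}\le e^{C\Delta_\Gamma^2}$.

Suppose a test errs with probability at most $\varepsilon$ at every exact meta-parameter. By joint convexity and Cauchy–Schwarz, its average error under either prior is at most
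$$\sqrt\varepsilon\ \mathbb Ee^{Cnt\Delta_\Gamma^2}\le C\sqrt\varepsilon,$$
where we used $nt\le\lambda d$. Thus $\varepsilon\ge e^{-C''(1+\Lambda)}$. ∎

## E Proof of Corollary 2.4

**(a)** Let $H=G\operatorname{diag}(\mathbf p)$. Associate a vector $h\in\mathbb R^k$ with each rooted tree as follows. A single vertex gives $\mathbf 1$. Adding a new root above the old one sends $h$ to $Hh$. Identifying the roots of two trees gives $h\circ h'$. The density of the tree is $\sum_ip_ih_i$.

We first show that, for almost every $(G,\mathbf p)$, rooted trees with at most $r=3+3\lfloor\log_2k\rfloor$ vertices span $\mathbb R^k$. This amounts to the nonvanishing of a polynomial, so one example with symmetric $G$ suffices.

Take $\mathbf p$ uniform. Let $H$ be the adjacency matrix of the binary tree on $[k]$ with edges $\{i,2i\}$ and $\{i,2i+1\}$, plus a diagonal matrix. Choose the diagonal so that $H\mathbf 1$ equals $0$ at index $1$, equals $1$ at even indices, and equals $2$ elsewhere.

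Attaching a leaf to the root multiplies $h$ entrywise by $H\mathbf 1$. By quadratic interpolation, restricting a vector to one of these three classes costs at most two vertices. Thus $e_1$ lies in the span of trees with at most three vertices. Suitable restrictions of $He_i$ give $e_{2i}$ and $e_{2i+1}$, up to basis vectors already obtained. Each level costs three vertices, which proves the spanning claim.

Choose a basis $h_1,\dots,h_k$ from these trees, and write $\langle h,h'\rangle_{\mathbf p}=\sum_ip_ih_ih'_i$. The numbers
$$\langle h_a,h_b\rangle_{\mathbf p},\qquad\langle h_a\circ h_b,h_l\rangle_{\mathbf p},\qquad\langle h_a,Hh_b\rangle_{\mathbf p}$$
are densities of trees with at most $3r$ vertices.

Suppose $(G',\mathbf p')$ has the same densities, where zero weights are allowed. The first family shows that $\mathbf p'>0$, that the corresponding vectors $h'_a$ form a basis, and that $h_a\mapsto h'_a$ is an isometry. The second shows that this map preserves entrywise products, so it permutes the vectors $e_i$. The first and third then show that the permutation preserves $\mathbf p$ and $G$.

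These finitely many densities therefore identify the shape within the compact set where $G'\succeq0$, $G'_{ii}\le1$, and $\mathbf p'$ lies in the simplex. Proposition 2.5, with $\delta\to0$ slowly, estimates all of them consistently. Choosing the best-fitting point of this set gives a consistent estimate of $(G,\mathbf p)$, and hence of $s_i^2=1-G_{ii}$.

**(b)** Let $r=\lfloor\log_2k\rfloor$. There are at most $4^r/3<k(k+1)/2$ trees with at most $r$ vertices. For fixed $\mathbf p$, their densities define a polynomial map of $G$, whose rank is locally constant almost everywhere. At such a point, its fiber has positive dimension.

Some nearby $G'$, which is not a relabeling of $G$, therefore has all the same densities. The two shapes have order at least $r+1$, and Theorem 1(c) applies. ∎
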